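# On the Effect of Width for Neural Networks: Reappearance of Basins

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-hidden-layer network trained on $N$ samples has no sub-optimal basin once it has $N$ neurons. If the basins of a training problem are already gone at a smaller width, do they stay away? We prove that they need not, and that below $N$ their dependence on the width is arbitrary. A set of integers is the set of widths at which some $N$-sample problem has a sub-optimal basin if and only if it is contained in $\{1,\dots,N-1\}$. The number of sub-optimal strict local minima at each of these widths can also be prescribed. The examples have an increasing analytic activation, are fitted exactly by one neuron, survive perturbations of the data, and have no spurious valleys at the remaining widths. For the fixed activations GELU and Swish, we prove that every finite pattern of basins at widths $m\ge2$ occurs for some data set in the plane.

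## 1 Introduction

When training gets stuck, a common remedy is to add neurons. This cannot raise the optimal value of the loss. It is also widely expected to make the optimal value easier to reach. How much of this expectation is true?

Li, Ding and Sun [1] proved that, for every continuous activation, a network whose last hidden layer has at least $N$ neurons has no sub-optimal basin. For each $m<N$ they also constructed a problem with a sub-optimal basin at width $m$. They describe the two results as a phase transition between narrow and wide networks.

That transition concerns the worst case, since the example changes with $m$. A user has one activation and one data set, and varies only the width. Does such a user see a transition? If so, the widths with a sub-optimal basin would form an interval $\{1,\dots,m_0\}$, and a good landscape at one width would guarantee a good landscape at all larger widths. This leads to the question of this paper:

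> For a fixed activation and a fixed data set, which sets of widths can be exactly the widths with a sub-optimal basin?

### 1.1 Main Contributions

Informally, a basin is a compact set surrounded by points of higher loss. It is *bad* if it contains no global minimum. We call a width *bad* if the loss at that width has a bad basin.

- We determine all possible sets of bad widths. On $N$ samples they are exactly the subsets of $\{1,\dots,N-1\}$ (Corollary 1). Thus the theorem of [1] is the only restriction.
- More precisely, we prescribe the complete list of sub-optimal strict local minima, over all widths at once, together with their approximate loss values (Theorem 1). At widths not on the list there is no spurious valley, bounded or unbounded. The activation is a uniformly small relative perturbation of the exponential.
- We show that the phenomenon does not require a designed activation. For GELU and for Swish, every finite subset of $\{2,3,\dots\}$ is the set of bad widths $m\ge2$ of some data set in $\mathbb R^2$ (Theorem 2).

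### 1.2 Paper Organization and Notation

Section 2 discusses earlier work. Section 3 states the theorems, and Section 4 explains the idea behind them. Sections 5 and 6 contain the proofs, and Section 7 concludes.

Scalar functions and quotients act entrywise on vectors, and $\circ$ is the entrywise product. We write $\mathbb R^N_+$ for the open positive orthant and $\mathbf 1$ for the all-one vector. A *double zero* of a function is a point where it vanishes together with its gradient. A *second-order critical point* has zero gradient and positive semidefinite Hessian.

## 2 Related Works and Discussions

**Wide networks.** Set-wise strict local minima were introduced by Josz et al. [2]. Large width excludes bad basins [1] and, in various settings, spurious valleys [3, 4]. It does not exclude non-strict sub-optimal local minima [5, 6]. These results do not compare two widths below $N$ on the same problem.

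**Adding a few neurons.** For ReLU networks with a Gaussian input and a teacher, spurious minima exist [7], and a few extra neurons can turn certain of them into saddles [8, 9]. Fukumizu and Amari [10], and recently Ding, Li and Sun [11], determine what happens to a given critical point when one of its neurons is duplicated. We must also control the critical points that do not come from a narrower network.

**When extra parameters hurt.** The closest work we know is that of McRae and Zhang [12]. They give instances of the nonconvex matrix LASSO in which raising the search rank above the true rank produces a spurious local minimum. So it is known that extra parameters can harm a landscape. To our knowledge, the possible dependence on the width has not been characterized before. In spirit, our result resembles the designed generalization curves of Chen et al. [13], which concern the test error of linear regression.

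**Borrowed techniques.** From [1, Section 6] we take three devices: making the residual orthogonal to the features and their derivatives, prescribing the activation at finitely many points, and putting a large multiple of a chosen vector into the labels. Freeing a redundant neuron at constant loss is the argument of [3]. We also use the standard unfolding of a cubic critical point.

## 3 Settings and Main Theorems

Let $X=[x_1,\dots,x_N]\in\mathbb R^{d\times N}$ be the inputs and $y\in\mathbb R^N$ the labels. As in [1], the network has no biases. At width $m$ its parameters are $\theta=(v_i,w_i)_{i=1}^m$, and its loss is

$$E_m(\theta)=\tfrac12\|r\|^2,\qquad r=\sum_{i=1}^m v_i\,\sigma(X^\top w_i)-y .$$

We call $r$ the *residual*, $\sigma(X^\top w_i)$ the *feature* of neuron $i$, and $v_i\sigma(X^\top w_i)$ its *output*. Parameter vectors are counted and compared up to permutation of the neurons.

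**Definition 1 (Basin [1, 2]).** A nonempty compact set $B$ is a *basin* of $E_m$ if there is $\varepsilon>0$ such that $E_m(\theta)<E_m(\theta')$ whenever $\theta\in B$ and $0<\operatorname{dist}(\theta',B)\le\varepsilon$. It is *bad* if it contains no global minimum. We write $\mathcal B(\sigma,X,y)$ for the set of $m\ge 1$ such that $E_m$ has a bad basin.

**Definition 2 (Spurious valley).** A *spurious valley* is a connected component of a set $\{E_m<\alpha\}$ on which the infimum of $E_m$ exceeds the global infimum.

**Definition 3 (Splitting).** A point $\theta'$ is a *splitting* of $\theta$ if we obtain $\theta$ from it by merging the neurons with equal hidden weights and adding their output weights. We allow $\theta'=\theta$.

### 3.1 Results for Increasing Activations

In the first theorem the data are fixed in advance.

**Assumption 1.** We have $N\ge2$, $d=N-1$ and $y\in\mathbb R^N_+$. The inputs $x_1,\dots,x_{N-1}$ form a basis, and $x_N=\sum_{n<N}c_nx_n$. The numbers $c_1,\dots,c_{N-1}$ are positive and distinct, their sum $C$ exceeds $1$, and no subfamily of them sums to $1$.

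This is an open condition. The standard basis together with $x_N=(2,3,\dots,N)^\top$ is an example.

**Theorem 1.** *Suppose that Assumption 1 holds, and let $\varepsilon>0$. Let $(m_1,\ell_1),\dots,(m_J,\ell_J)$ be any finite list, with integers $1\le m_j\le N-1$ and reals $0<\ell_j<y_N^2/8$. There is a real-analytic activation, with $\sigma'>0$ and $|\sigma(s)e^{-s}-1|<\varepsilon$ on $\mathbb R$, such that one neuron fits the data exactly and the following hold.*

*(a) There are distinct points $\theta_1,\dots,\theta_J$ such that $\theta_j$ is a local minimum of $E_{m_j}$ with positive definite Hessian. Its loss is positive and within $\varepsilon$ of $\ell_j$.*

*(b) At every width, each second-order critical point with positive loss is a splitting of some $\theta_j$.*

*(c) At every width, each bad basin and each spurious valley contains some $\theta_j$.*

*The same activation has these properties for all data in a neighborhood of $(X,y)$.*

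**Corollary 1.** *Let $N\ge2$. A set $S$ equals $\mathcal B(\sigma,X,y)$ for some continuous activation and some data set with $N$ samples if and only if $S\subseteq\{1,\dots,N-1\}$. Moreover, the numbers of sub-optimal strict local minima at widths $1,\dots,N-1$ can be any nonnegative integers.*

For example, the bad widths can be the primes below $N$. As another example, take $J=1$ and $m_1=N-1$. At each width $1,\dots,N-2$, every critical point is then a global minimum or has a negative Hessian eigenvalue. A bad basin appears at width $N-1$ and is gone again at width $N$.

### 3.2 Results for GELU and Swish

The activation in Theorem 1 depends on the list. We now fix a standard activation and choose the data. Let $\sigma(s)=s\Phi(s)$, where $\Phi$ is the standard normal distribution function (GELU) or the logistic function (Swish).

**Theorem 2.** *Let $\sigma$ be GELU or Swish, and let $m_1,\dots,m_J\ge2$ be any finite list of integers. There is a data set with distinct nonzero inputs in $\mathbb R^2$ for which the following hold.*

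*(a) There are distinct points $\theta_1,\dots,\theta_J$ such that $\theta_j$ is a sub-optimal local minimum of $E_{m_j}$ with positive definite Hessian.*

*(b) At every width $m\ge2$, each basin contains some $\theta_j$.*

*In particular, $\mathcal B(\sigma,X,y)\setminus\{1\}=\{m_1,\dots,m_J\}$.*

Theorem 2 makes no claim about width $1$, unbounded valleys or perturbed data.

## 4 Main Idea and Proof Sketch

### 4.1 First Idea: A Basin That Needs All of Its Neurons

We start with two elementary facts. Call a minimizer of $E_m$ on a basin a *bottom* of that basin.

**Lemma 1.** *A bottom is a local minimum, and every path of constant loss starting from it is bounded. Its features are linearly independent, and all its output weights are nonzero.*

**Proof.** The points just outside the basin have larger loss. Hence a bottom is a local minimum, and a path of constant loss cannot leave the basin. A dependence among the features would give a line of constant loss in $v$. If $v_i=0$, there would be one in $w_i$. ∎

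At the bottom of a bad basin, the features are also orthogonal to $r\neq0$, so $m\le N-1$. This is the necessity part of Corollary 1, which is due to [1].

**Lemma 2.** *Let $\sigma$ be $C^2$. At a second-order critical point with residual $r$, every $w_i$ is a double zero of $g(w)=r^\top\sigma(X^\top w)$.*

**Proof.** We have $\partial_{v_i}E_m=g(w_i)$ and $\nabla_{w_i}E_m=v_i\nabla g(w_i)$. If $v_i=0$, the $(w_i,w_i)$ block of the Hessian vanishes. Semidefiniteness then forces the $(v_i,w_i)$ block, which is $\nabla g(w_i)$, to vanish as well. ∎

Our plan is to confine the neurons of a bottom to small neighborhoods of finitely many points, which we call *sites*. The sites are divided into groups of sizes $m_1,\dots,m_J$. Near a site, the relevant function behaves like a cubic in one direction. A cubic has at most one double zero, so a site holds at most one neuron. Whether it holds any depends on the residual, and hence on the other neurons. We arrange that the occupied sites must form exactly one whole group. A group of size $m$ then produces a basin at width $m$ and at no other width.

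### 4.2 Excluding All Other Basins

The main difficulty is to control the whole parameter space at all widths. For Theorem 1 we start from $\sigma=\exp$. Under Assumption 1, a single exponential neuron can move its output in every direction, so it cannot be trapped. The proof has three steps.

**Step 1.** We modify the exponential so that this property fails exactly at the sites.

**Step 2.** We classify the second-order critical points of all nearby problems, and perturb the activation so that each group carries one strict local minimum.

**Step 3.** We show that the loss attains its infimum on every spurious valley, so that Step 2 accounts for all valleys.

For Theorem 2 we cannot modify the activation. Instead, one extra sample forces the output weights of any bottom to be positive and bounded. A large term in the labels then confines the neurons to the sites.

## 5 Formal Proof of Theorem 1

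Put $c_N=-1$ and $c=(c_1,\dots,c_N)^\top$. The map $w\mapsto t=X^\top w$ is a bijection onto the hyperplane $\Pi=c^\perp$, and we describe a neuron by $(v,t)$.

We use activations $\sigma=e^\phi$, where $\phi$ is smooth, $\inf\phi'>0$, and $\phi(s)-s$ is bounded together with its first three derivatives. A *problem* is a triple $(\phi,X,y)$. Problems converge if their data converge and the functions $\phi$ converge uniformly together with three derivatives.

The features form the hypersurface

$$\mathcal Z=\{z\in\mathbb R^N_+:\Gamma(z)=0\},\qquad \Gamma(z)=\sum_n c_n\sigma^{-1}(z_n).$$

For $t\in\mathbb R^N$ and $z=\sigma(t)$,

$$\nabla\Gamma(z)=\frac{c}{\sigma'(t)},\qquad z^\top\nabla\Gamma(z)=\Delta(t):=\sum_n\frac{c_n}{\phi'(t_n)}. \tag{1}$$

We also regard $\Delta$ as a function of $z$. The difference $\Gamma(z)-c^\top\log z$ is bounded, and $\sum_nc_n=C-1>0$. Hence every ray in $\mathbb R^N_+$ meets $\mathcal Z$, and the map from $\mathcal Z$ to the set of these rays is proper. In particular, one neuron fits $y$. By (1), the output map $(v,z)\mapsto vz$ on $(\mathbb R\setminus\{0\})\times\mathcal Z$ is a local diffeomorphism wherever $\Delta\ne0$.

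### 5.1 Construction of the Sites and the Activation (Step 1)

Let $\kappa=(C^{-1/2},\dots,C^{-1/2},C^{1/2})^\top$. Then $c^\top\kappa=0$ and $\gamma:=\min_nc_n(1-\kappa_n)>0$. Fix $0<\eta<\min\{\kappa_1,\gamma/(2C)\}$, and note that $\kappa_1+\eta<1$.

**Lemma 3.** *There are disjoint sets $P_1,\dots,P_J\subset\Pi$, with $|P_j|=m_j$ and union $P$, that have the following properties. We call the points of $P$ sites and their coordinates nodes.*

*(i) The orthogonal projection of $y$ onto $\operatorname{span}\{e^p:p\in P_j\}$ is $\sum_{p\in P_j}v_pe^p$, with all $v_p>0$. The vectors $r_j=\sum_{p\in P_j}v_pe^p-y$ are nonzero and distinct, and $|\frac12\|r_j\|^2-\ell_j|<\varepsilon$.*

*(ii) For $p\in P_j$ we have $r_j\circ e^p=\lambda_p\,c\circ\kappa^p$, where $\lambda_p>0$, $\kappa^p_N=\kappa_N$ and $\|\kappa^p-\kappa\|_\infty<\eta$.*

*(iii) Any $N$ or fewer of the vectors $e^p$ are linearly independent. The $N|P|$ nodes are distinct. The sites are the only points of $\Pi$ whose coordinates are all nodes.*

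**Proof.** For $0<\lambda<y_N^2/(4\sqrt C)$, define $\zeta\in\mathbb R^N_+$ by

$$\zeta_n=\tfrac12\Big(y_n+\sqrt{y_n^2+4\lambda c_n\kappa_n}\Big).$$

Then $(\zeta-y)\circ\zeta=\lambda\,c\circ\kappa$, and therefore $\zeta-y\perp\zeta$. As $\lambda$ grows, $\frac12\|\zeta-y\|^2$ increases strictly from $0$ to a limit above $y_N^2/8$. For each $j$ choose a different $\lambda$ for which this value is within $\varepsilon$ of $\ell_j$.

Since $m_j\le N-1$, the hyperplane $(\zeta-y)^\perp$ contains $m_j$ independent positive vectors with average $\zeta$, as close to $\zeta$ as we wish. Each has a positive multiple of the form $e^p$ with $p\in\Pi$. This gives (i) and (ii). Together with independence within each group, these are open conditions on the family of sites in $\Pi^{|P|}$. So it suffices to show that (iii) holds for almost every family.

This is clear for the first two assertions. For the third, assign a node to each index $k\in\{1,\dots,N\}$. The resulting point lies in $\Pi$ if and only if a certain linear form in the sites vanishes. Suppose that this form vanishes identically on $\Pi^{|P|}$, and let $q$ be a site that is used. The coefficient vector of $q$ is then a multiple of $c$. It is nonzero, because no nonempty subfamily of $c_1,\dots,c_N$ sums to zero. Hence all $N$ coordinates of $q$ are used, and the assignment permutes them. Comparing the sums of the entries shows that the multiple is $1$. Since the $c_n$ are distinct, the permutation is the identity. ∎

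Since $r_j\perp e^p$, property (ii) gives $\kappa^p\in\Pi$. Surround each node by a closed interval of radius $\delta$. By (iii), for small $\delta$ these intervals are disjoint, and any $t\in\Pi$ with all coordinates in the intervals satisfies $\|t-p\|_\infty\le\delta$ for some site $p$.

Let $\chi$ be a smooth even function, supported in $[-1,1]$, with integral zero. We require that it attains its maximum $1$ only at $0$, with $\chi''(0)<0$. Put $\phi_0(s)=s$ outside the intervals, and

$$\phi_0'(s)=1+\Big(\frac1{\kappa^p_n}-1\Big)\chi\Big(\frac{s-p_n}{\delta}\Big)\qquad\text{for }|s-p_n|\le\delta .$$

We take $\min\chi$ so close to $0$ that $\kappa_1-\eta\le1/\phi_0'\le\kappa_N$ everywhere. Then $\phi_0(s)-s=O(\delta)$, and

$$\phi_0(p_n)=p_n,\quad \phi_0'(p_n)=1/\kappa^p_n,\quad \phi_0''(p_n)=0,\quad c_n\phi_0'''(p_n)<0. \tag{2}$$

Fix $\delta$ so small that $\sup_s|e^{\phi_0(s)-s}-1|<\varepsilon$. We call $(\phi_0,X,y)$ the *base problem*, and mark its objects with the subscript $0$.

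**Lemma 4.** *If some coordinate of $t\in\mathbb R^N$ lies outside all the intervals, then $\Delta_0(t)\ge\gamma/2$. On the cube $\|t-p\|_\infty\le\delta$, the function $\Delta_0$ is positive except at $p$, where it has a nondegenerate minimum with value $0$. Hence $\Delta_0>0$ on $\Pi\setminus P$.*

**Proof.** Write $\Delta_0(t)=\sum_nc_n(1/\phi_0'(t_n)-\kappa_n)$. The $n$-th term is at least $-c_n\eta$ for $n<N$, and the last term is nonnegative. A coordinate outside the intervals contributes at least $\gamma$. This gives the bound $\gamma-C\eta\ge\gamma/2$.

On the cube, write instead $\Delta_0(t)=\sum_nc_n(1/\phi_0'(t_n)-\kappa^p_n)$. Each term has its unique minimum $0$ at $t_n=p_n$, with positive second derivative. ∎

If problems converge to the base problem, then $\Delta\to\Delta_0$ uniformly on $\mathbb R^N$. Lemma 4 and compactness therefore give

$$t\in\Pi,\ \Delta(t)\le0\quad\Longrightarrow\quad\operatorname{dist}(t,P)=o(1), \tag{3}$$

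uniformly in $t$. Here $\Pi$ and $\Delta$ belong to the varying problem.

### 5.2 Classification of Second-Order Critical Points (Step 2)

For $u\in\Pi$, put $Q_p(u)=\sum_nc_nu_n^2/\kappa^p_n$. The Cauchy–Schwarz inequality gives

$$u_N^2=\Big(\sum_{n<N}c_nu_n\Big)^2\le\kappa^p_N\sum_{n<N}\frac{c_nu_n^2}{\kappa^p_n}.$$

Thus $Q_p$ is positive semidefinite on $\Pi$, with kernel $\mathbb R\kappa^p$.

**Lemma 5.** *Each $e^p$ is the center of a ball $U_p$, with closure in $\mathbb R_+^N$, such that the following holds for all problems near the base problem and all linear subspaces $L$. The function $\Gamma|_L$ has at most one double zero in $U_p$. If $\dim L\ge2$, it has at most one local extremum in $U_p$.*

**Proof.** Otherwise there are problems converging to the base problem, subspaces $L\to L_0$, and offending pairs of points converging to $e^p$. Then $e^p\in L_0$ is a critical point of $\Gamma_0|_{L_0}$.

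By (1), every vector of $L_0$ has the form $\sigma_0'(p)\circ u$ with $u\in\Pi$. By (2), the second derivative of $\Gamma_0$ along this vector is $-Q_p(u)$. So the Hessian of $\Gamma_0|_{L_0}$ at $e^p$ is negative semidefinite, with kernel $\mathbb Re^p$. Along the ray through $e^p$, (1) and Lemma 4 show that $\Gamma_0$ has a zero of order exactly three.

Identify $L$ with $L_0$ by rotations that tend to the identity, and maximize $\Gamma|_L$ locally over the directions orthogonal to $e^p$. By the implicit function theorem, this gives a function $\bar\Gamma$ of one variable whose critical points and critical values correspond to those of $\Gamma|_L$ near $e^p$. Its third derivative is the third derivative of $\Gamma$ along the tangent to the curve of maximizers. For the limit problem, this tangent is radial at $e^p$. Hence, far enough along the sequence, $\bar\Gamma'''\neq0$ on a fixed interval.

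By Rolle's theorem, $\bar\Gamma$ has at most one double zero and at most one local maximum there. If $\dim L\ge2$, strict concavity in the orthogonal directions makes every local extremum of $\Gamma|_L$ a local maximum. This is a contradiction. ∎

Let $\theta_j^0=(v_p,p)_{p\in P_j}$, a network of width $m_j$.

**Lemma 6.** *Fix neighborhoods $\mathcal U_j$ of the points $\theta_j^0$. For all problems near the base problem, and at all widths, every second-order critical point with positive loss is a splitting of a second-order critical point in some $\mathcal U_j$.*

**Proof.** Consider such points along a sequence of problems converging to the base problem. Merge the neurons with equal hidden weights. The merged point is again second-order critical, because the narrower loss is a restriction of the wider loss to an affine subspace through the given point. Denote its neurons by $(v_i,t_i)$ and its residual by $r\ne0$.

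By Lemma 2, $r\perp\sigma(t_i)$ and $r\circ\sigma'(t_i)\in\mathbb Rc$. By (1), it follows that $\Delta(t_i)=0$ and that $\sigma(t_i)$ is a double zero of $\Gamma|_{r^\perp}$. By (3), $t_i=p+o(1)$ for a site $p$, say $p\in P_j$. The line spanned by $r$ is spanned by $c/\sigma'(t_i)$. By (2) and Lemma 3(ii), it is within $o(1)$ of the line spanned by $r_j$.

Since $r\perp r+y$, the vector $-r$ is the projection of $y$ onto the line spanned by $r$. The same is true of $r_j$. Hence $r=r_j+o(1)$. The $r_j$ are distinct, so all neurons belong to the same group. By Lemma 5 with $L=r^\perp$, they belong to different sites. Finally,

$$\sum_iv_i\sigma(t_i)=y+r=\sum_{p\in P_j}v_pe^p+o(1).$$

The vectors $e^p$, $p\in P_j$, are independent and all $v_p$ are nonzero. So every site of $P_j$ is occupied, by a neuron with output weight $v_p+o(1)$. ∎

Let $\psi$ be smooth and compactly supported, with $\psi(p_n)=\psi'(p_n)=0$ and $\psi''(p_n)=\operatorname{sign}c_n$ at every node. Put $\phi_\tau=\phi_0+\tau\psi$.

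**Lemma 7.** *There are compact neighborhoods $\mathcal U_j$ of $\theta_j^0$ with the following property. For all small $\tau>0$, the critical points of the problem $(\phi_\tau,X,y)$ in $\mathcal U_j$ are interior and nondegenerate, and $\theta^0_j$ is the unique local minimum among them.*

**Proof.** For every $\tau$, the residual at $\theta_j^0$ is $r_j$. For $p\in P_j$ it satisfies $r_j\perp e^p$ and $r_j\circ\sigma'(p)=\lambda_pc$, so $\theta_j^0$ is a critical point. At $\tau=0$, the Hessian in the direction $(\dot v_p,u_p)_{p\in P_j}$ is

$$\Big\|\sum_p\big(\dot v_pe^p+v_p\,\sigma_0'(p)\circ u_p\big)\Big\|^2+\sum_pv_p\lambda_pQ_p(u_p).$$

It is positive semidefinite. Its kernel consists of the directions $u_p=s_p\kappa^p$, $\dot v_p=-s_pv_p$, with $s\in\mathbb R^{P_j}$.

Write $O_k$ for $O((\|s\|+|\tau|)^k)$. Minimizing over a complement of the kernel gives a smooth function $F(s,\tau)$. Its critical points in $s$ correspond to those of the loss near $\theta_j^0$, with the same index and nullity. The minimizer is $O_2$, since it vanishes at $s=0$ and has zero derivative in $s$ at the origin. So $F$ agrees up to $O_4$ with the loss restricted to the kernel.

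Along the kernel the network output changes by $O(\|s\|^2)$. Using (2), Lemma 3(ii) and $c^\top\kappa^p=0$, we obtain

$$\begin{aligned}F(s,\tau)-\tfrac12\|r_j\|^2&=\sum_pv_p(1-s_p)\,r_j^\top e^{\phi_\tau(p+s_p\kappa^p)}+O_4\\&=\sum_p\big(\beta_p\tau s_p^2-\alpha_ps_p^3\big)+O_4,\end{aligned}$$

where

$$\beta_p=\frac{v_p\lambda_p}2\sum_n|c_n|(\kappa^p_n)^3>0,\qquad\alpha_p=-\frac{v_p\lambda_p}6\sum_nc_n(\kappa^p_n)^4\phi_0'''(p_n)>0 .$$

A critical point satisfies $2\beta_p\tau s_p-3\alpha_ps_p^2=O_3$ for all $p$. Taking the largest $|s_p|$ shows that $\|s\|=O(\tau)$ for all critical points in a fixed small neighborhood of $0$.

As $\tau\to0$, the functions $\tau^{-3}(F(\tau s,\tau)-\frac12\|r_j\|^2)$ converge locally in $C^2$ to $\sum_p(\beta_ps_p^2-\alpha_ps_p^3)$. This limit has exactly $2^{m_j}$ critical points. They are nondegenerate, and only $s=0$ is a local minimum. The lemma follows. ∎

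### 5.3 Spurious Valleys (Step 3)

**Lemma 8.** *For every problem near the base problem with analytic $\phi$, the loss attains its infimum on each spurious valley, at a point with linearly independent features.*

**Proof.** By Lemma 4, along any ray, $\Gamma_0$ is strictly increasing near each of its zeros. So each ray meets $\mathcal Z_0$ exactly once. By properness and Lemma 3(iii), we can choose disjoint open cones $V_p\ni e^p$, so narrow that:

- their closures, without the origin, lie in $\mathbb R^N_+$;
- unit vectors taken from the closures of at most $N$ different cones, one from each, are independent;
- $\mathcal Z\cap V_p\subset U_p$ for all problems near the base problem.

Let $V=\bigcup_pV_p$. By (3), we may assume that $\Delta>0$ on $\mathcal Z\setminus V$. Then every ray outside $V$ meets $\mathcal Z$ exactly once. Moreover, the output map is proper over $\pm\mathbb R_+^N$ and is a local diffeomorphism where $\Delta>0$. So a neuron can follow any prescribed path of outputs in its orthant, at least until its feature has entered $V$.

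Let $\mathcal C$ be a spurious valley. It is open, and no path of non-increasing loss leads from it to zero loss.

*Claim 1. Throughout $\mathcal C$, the features are independent, all $v_i$ are nonzero, and some $v_i$ is positive.*

A dependence lets us make some $v_i$ zero at constant loss. A neuron with $v_i=0$ can be moved freely to a feature parallel to $y$, and convexity in $v$ then gives a descent to zero loss. If all $v_i$ are negative, scaling $v$ to $0$ lowers the loss, because $y$ and all features are positive. This proves the claim. In particular $m\le N$.

*Claim 2. At no point of $\mathcal C$ do two features $z_1,z_2$ lie in the same cone $V_p$.*

Suppose that they do. By analyticity, $\{\Delta\ne0\}$ is dense in $\mathcal Z$, and on this set the ray of a feature can be perturbed freely. By Sard's theorem, almost every ray and almost every two-dimensional subspace is transversal to $\mathcal Z$. So we may assume that the rays of $z_1,z_2$ and the plane $L=\operatorname{span}(z_1,z_2)$ are transversal to $\mathcal Z$.

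The curve $\mathcal Z\cap L$ maps properly onto the open interval of positive rays in $L$, and it does so homeomorphically over both ends of the interval. It therefore has exactly one noncompact component, which meets every positive ray in $L$. Each other component is a closed curve contained in one of the cones. Two closed curves in $V_p$ would bound two disjoint regions in the disc $L\cap U_p$, each containing a local extremum of $\Gamma|_L$. By Lemma 5, there is at most one closed curve in $V_p$.

Thus either $z_1,z_2$ lie on the same closed curve, or one of them, say $z_1$, lies on the noncompact component. In both cases we can move $z_1$ along $\mathcal Z\cap L$ toward a first point $z_*$ on the ray of $z_2$. While doing so, adjust $v_1,v_2$ to keep $v_1z_1+v_2z_2$ constant. This vector is not parallel to $z_2$, so $|v_1|\to\infty$.

By transversality $\Delta(z_*)\ne0$, so the output map is invertible over a fixed open cone around $\pm z_*$. Once $|v_1|$ is large, the whole segment from $v_1z_1$ to $v_1z_1-r$ lies in that cone. The first neuron can follow this segment and bring the loss down to zero, a contradiction.

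*Claim 3. From each point of $\mathcal C$, a path of non-increasing loss leads to a point with all features in $V$.*

Let $o_i$ be the output of a neuron with $v_i>0$. Replace it by $(1-s)o_i+sy$, and multiply the other output weights by $1-s$. This multiplies the residual by $1-s$, so the feature of neuron $i$ must enter $V$ before $s=1$. Treat all positive neurons in turn.

Now take a negative neuron $k$ and a positive neuron $i$, and replace $o_k,o_i$ by $o_k-so_i$ and $(1+s)o_i$. The loss stays constant. As $s\to\infty$, the ray of $so_i-o_k$ tends to that of $o_i\in V$, so the feature of neuron $k$ enters $V$. This proves the claim.

By Claim 2 and the choice of the cones, the points of $\mathcal C$ with all features in $V$ have bounded hidden weights and uniformly independent features. Their loss is bounded, so their output weights are bounded too. By Claim 3, $\mathcal C$ has a bounded minimizing sequence. Any limit point of it lies in the same strict sublevel set, and hence in $\mathcal C$. ∎

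**Proof of Theorem 1.** Take $\mathcal U_j$ from Lemma 7. Take an open neighborhood of the base problem in which Lemmas 6 and 8 hold, and fix a small $\tau>0$ such that $(\phi_\tau,X,y)$ lies in it. By nondegeneracy, every problem close enough to $(\phi_\tau,X,y)$ has exactly one second-order critical point $\theta_j$ in $\mathcal U_j$. This point is close to $\theta_j^0$ and has a positive definite Hessian.

Convolving $\phi_\tau(s)-s$ with a narrow Gaussian gives such a problem with analytic $\phi$. So does any sufficiently small further change of the data. Part (a) now follows from Lemma 3(i), and part (b) from Lemma 6.

By Lemmas 1 and 8, each bad basin and each spurious valley contains a local minimum with positive loss and independent features. By (b), this point is a splitting of some $\theta_j$. Its hidden weights are distinct, so it equals $\theta_j$. This proves (c). ∎

Corollary 1 follows by listing each width as many times as required.

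## 6 Formal Proof of Theorem 2

Both activations have the following properties.

- They are analytic and not polynomial, with $\sigma(0)=0$ and $\sigma(s)-\sigma(-s)=s$. They are negative on $(-\infty,0)$.
- The derivative $\sigma'$ has a single zero $s_*<0$, and $\sigma''(s_*)>0$. For GELU this follows from $\sigma''=(2-s^2)\Phi'$, and for Swish from $\sigma'=(1+s+e^s)\Phi'$.
- As $s\to+\infty$, $\sigma'(s)\to1$. As $s\to-\infty$, the quantities $\sigma(s)$, $s\sigma'(s)$, $\sigma(\lambda s)/\sigma(s)$ and $\sigma'(\lambda s)/\sigma'(s)$ tend to $0$, for each $\lambda>1$.

Put $\mu=-\sigma(s_*)>0$. Our inputs are $(\xi_n,0)$ for $n<N$, with distinct $\xi_n>0$, and $(0,1)$. The last label is $-Y$, with $Y>0$. Write $w_i=(u_i,s_i)$ and $z(u)=\sigma(u\xi)\in\mathbb R^{N-1}$. If $\bar y$ collects the other labels, then

$$E_m=\tfrac12\|\hat y-\bar y\|^2+\tfrac12\rho^2,\qquad\hat y=\sum_iv_iz(u_i),\qquad\rho=Y+\sum_iv_i\sigma(s_i).$$

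### 6.1 Effect of the Last Sample

**Lemma 9.** *At a bottom of width $m\ge2$, all $v_i$ are positive and $\mu\sum_iv_i\le2Y$. Moreover, either $\rho=0$, or $0<\rho<Y$ and $s_i=s_*$ for all $i$.*

**Proof.** By Lemma 1, all $v_i$ are nonzero. Suppose that $\rho\neq0$. Local minimality in $s_i$ gives $s_i=s_*$ and $\rho v_i>0$ for all $i$. Then $\rho=Y-\mu\sum_iv_i$, so the common sign cannot be negative. All assertions follow in this case.

Suppose now that $\rho=0$. Moving $s_i$ toward $s_*$ lowers $\sigma(s_i)$ down to $-\mu$. Moving it away raises $\sigma(s_i)$, and this can continue until $s_i$ runs off to infinity. If $v_i>0>v_k$, raise $\sigma(s_i)$ and $\sigma(s_k)$ at rates that keep $\rho=0$. This is an unbounded path of constant loss, contrary to Lemma 1. So the weights have a common sign.

Let $|v_i|$ be smallest. Move $s_i$ to $s_*$, compensating by raising another $\sigma(s_k)$. This motion must stay bounded, so it can be completed. Then send $s_i$ to $-\infty$, compensating by lowering the other values one after another. This second motion can be continued throughout if

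$$\sum_k|v_k|\sigma(s_k)\ge-\mu\sum_{k\ne i}|v_k| .$$

By Lemma 1, this inequality must fail. Its left side equals $Y$ for negative weights and $-Y$ for positive weights. Hence the weights are positive, and $Y>\mu\sum_{k\ne i}v_k\ge\frac\mu2\sum_kv_k$. ∎

### 6.2 Construction of the Data

Let $k(u,u')=z(u)^\top z(u')+\mu^2$. For a finite set of sites $P\subset(-\infty,0)$, define the matrices

$$K_{pq}=k(p,q),\qquad H_{pq}=p\,\partial_1k(p,q)\qquad(p,q\in P).$$

Given $b,h\in\mathbb R^P$, call a nonempty set $T\subseteq P$ *feasible* if some $v\in\mathbb R^P$ that vanishes outside $T$ satisfies

$$(Kv)_p=b_p,\qquad v_p\ge0,\qquad(Hv)_p\le h_p\qquad\text{for all }p\in T. \tag{4}$$

For a partition of $P$ into groups $P_j$ of sizes $m_j$, we consider the following property.

**Property F.** The matrix $K$ is positive definite. The feasible sets are exactly $P_1,\dots,P_J$, and for these sets the inequalities in (4) are strict.

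When $K$ is positive definite, the equations in (4) determine $v$ continuously. So Property F persists under small changes of $K$ and $H$.

**Lemma 10.** *There are sites, inputs $\xi_n$ and vectors $b,h$ with Property F.*

**Proof.** Fix $s_0\in(s_*,0)$. Take the sites $-R,-R^2,\dots,-R^{\sum_jm_j}$, and one input $s_0/p$ for each site $p$. As $R\to\infty$,

$$K\to\alpha I+\mu^2\mathbf 1\mathbf 1^\top,\qquad H\to\beta I,$$

where $\alpha=\sigma(s_0)^2\in(0,\mu^2)$ and $\beta=s_0\sigma'(s_0)\sigma(s_0)>0$. It suffices to obtain Property F for these limits.

Choose $\nu_j>0$ so that the intervals $I_j=[(m_j-1)\nu_j,(m_j+1)\nu_j]$ are disjoint. For $p\in P_j$, put

$$b_p=(\alpha+m_j\mu^2)\nu_j,\qquad h_p=\beta\Big(1+\frac1{2m_j}\Big)\nu_j .$$

Let $T$ be feasible and $p\in T\cap P_j$. Then $0\le v_p\le2\nu_j$ and $\mu^2\sum_qv_q=b_p-\alpha v_p$, which give $\sum_qv_q\in I_j$. Hence $T$ lies in a single group $P_j$. The equations now yield

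$$v_p=\nu_j\,\frac{\alpha+m_j\mu^2}{\alpha+|T|\mu^2}\qquad(p\in T).$$

If $|T|<m_j$, this is at least $(1+1/m_j)\nu_j$, which violates (4). If $T=P_j$, it equals $\nu_j$, and both inequalities are strict. ∎

**Lemma 11.** *We can add inputs, keeping Property F, so that the following hold.*

*(i) By choosing $a'$, we can prescribe the value and the derivative of $u\mapsto a'^\top z(u)$ at all sites.*

*(ii) There is a vector $a$ such that the double zeros of $G(u)=a^\top z(u)$ are exactly the sites, and $G''(p)=0<G'''(p)$ at each site. In addition, $a^\top\xi<0$, and the entry of $a$ at the smallest input is nonzero.*

**Proof.** Let $D$ be a finite set of nonzero reals with distinct absolute values. We claim that the functions $x\mapsto x$ and $x\mapsto x^l\sigma^{(l)}(qx)$, for $q\in D$ and $0\le l\le3$, are linearly independent. Indeed, comparing Taylor coefficients in a linear relation gives $\sum_q\pi_q(n)q^n=0$ for infinitely many $n$. Here $\pi_q$ is a polynomial that vanishes identically only if the four coefficients belonging to $q$ are zero. Considering the largest $|q|$ with $\pi_q\ne0$ shows that all $\pi_q$ vanish.

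By analyticity, these functions are independent on every interval. Write $G_a(u)=a^\top z(u)$. Adding $4|D|+1$ suitable inputs therefore makes the functionals $a\mapsto a^\top\xi$ and $a\mapsto G_a^{(l)}(q)$ independent. The new inputs can be arbitrarily close to $0$. They then change $K$ and $H$ arbitrarily little, so Property F is kept.

Apply this with $D=P$, which gives (i). Let

$$\mathcal A=\{a:G_a(p)=G_a'(p)=G_a''(p)=0\text{ for all }p\in P\},$$

and pick $a^0\in\mathcal A$ with $\xi^\top a^0\ne0$. By analyticity and the behavior of $\sigma$ at $\pm\infty$, the function $G_{a^0}$ has finitely many zeros. None of them lies in $-P$, because $G_{a^0}(-p)=-p\,\xi^\top a^0$. For each zero $u\notin P\cup\{0\}$, add inputs as above with $D=P\cup\{u\}$. Finally, add one sufficiently small input below all the others.

For the enlarged set of inputs, the functional $a\mapsto G_a(u)$ is nonzero on $\mathcal A$ for every $u\notin P\cup\{0\}$. By the parametric form of Sard's theorem, for almost every $a\in\mathcal A$ the function $G_a$ has no double zero outside $P\cup\{0\}$. The remaining requirements in (ii) define an open subset of $\mathcal A$. It is nonempty, because the functionals for $D=P$ were already independent before the smallest input was added. On this subset $G_a'(0)=\frac12a^\top\xi\ne0$, so $0$ is not a double zero either. ∎

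Fix these inputs and $a$, and choose $Y>0$ with $\mu Y>b_p$ for all $p$. By Lemma 11(i), choose $a'$ so that $f(u)=a'^\top z(u)+\mu Y$ satisfies

$$f(p)=b_p,\qquad pf'(p)=h_p\qquad(p\in P).$$

The labels are $\bar y=Ma+a'$, where $M$ will be large.

### 6.3 Classification of the Basins

**Proof of Theorem 2.**

**Step 1 (Construction).** When all $s_i$ equal $s_*$, the loss is, up to a constant,

$$\tfrac12\sum_{i,l}v_iv_l\,k(u_i,u_l)-\sum_iv_i\big(f(u_i)+MG(u_i)\big).$$

For nonzero weights, its critical points are the solutions of

$$\sum_lv_l\,k(u_i,u_l)=f(u_i)+MG(u_i),\qquad\sum_lv_l\,\partial_1k(u_i,u_l)=f'(u_i)+MG'(u_i). \tag{5}$$

Index the neurons by $p\in P_j$, and substitute $u_p=p+\delta\omega_p$ with $\delta=M^{-1/2}$. System (5) extends smoothly to $\delta=0$, where it becomes

$$(Kv)_p=b_p,\qquad\tfrac12\,p\,G'''(p)\,\omega_p^2=(Hv)_p-h_p\qquad(p\in P_j). \tag{6}$$

By Property F, the first equations have a unique solution $v$, which is positive and makes the right sides of the second equations negative. Since $pG'''(p)<0$, system (6) has $2^{m_j}$ solutions, one for each choice of signs of the $\omega_p$. Its Jacobian at each of them is block triangular and invertible. So each extends to a locally unique solution of (5) for large $M$.

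Consider the Hessian of the full loss at these solutions.

- The $v$-block converges to a principal submatrix of $K$, and the $(v,u)$-block is bounded.
- The $u$-block is $-\delta^{-1}\operatorname{diag}(v_pG'''(p)\omega_p)+O(1)$.
- The variables $s_i$ decouple because $\sigma'(s_*)=0$. Their block is $\rho\,\sigma''(s_*)\operatorname{diag}(v_p)$.

We have $\rho>0$ for large $M$. Indeed, $K_{pq}\ge\mu^2$, so in the limit $\mu^2\sum_qv_q\le b_p<\mu Y$. Hence the solution with all $\omega_p<0$ has a positive definite Hessian, and we call it $\theta_j$. The other solutions are not local minima.

**Step 2 (Sub-optimality).** At $\theta_j$ the network output is bounded in $M$, so the loss is $\frac12M^2\|a\|^2+O(M)$. Choose $u$ with $G(u)\ne0$. The single neuron with hidden weight $(u,0)$ and output weight $MG(u)/\|z(u)\|^2$ has loss

$$\tfrac12M^2\Big(\|a\|^2-\frac{G(u)^2}{\|z(u)\|^2}\Big)+O(M).$$

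This is smaller for large $M$, which proves (a).

**Step 3 (No other basins).** Take any sequence of bottoms of widths $m\ge2$, with $M\to\infty$. It suffices to show that, along a subsequence, they are among the points $\theta_j$. Lemma 1 gives $m\le N$, so we may assume that $m$ is constant.

By Lemma 9, the $v_i$ are positive and bounded, $0\le\rho<Y$, and $\rho\,\sigma(s_i)=-\mu\rho$. Put $\tilde a=a+(a'-\hat y)/M$. Stationarity in $v_i$ and $u_i$ reads

$$\tilde a^\top z(u_i)+\frac{\mu\rho}M=0,\qquad\tilde a^\top z'(u_i)=0. \tag{7}$$

Multiplying the first equation by $Mv_i$ and summing gives

$$\|\hat y\|^2=M\sum_iv_iG(u_i)+a'^\top\hat y+\mu\rho\sum_iv_i .$$

The function $G$ is bounded above, since $G(-\infty)=0$ and $G'(+\infty)=a^\top\xi<0$. Hence $\|\hat y\|=O(\sqrt M)$, and $\tilde a\to a$.

As $u\to+\infty$, the vector $z'(u)$ tends to $\xi$. As $u\to-\infty$, its direction tends to the coordinate axis of the smallest input. The vector $a$ is orthogonal to neither, so (7) shows that the $u_i$ are bounded. Along a subsequence, $v$ converges and each $u_i$ converges to a double zero of $G$, that is, to a site $p_i$.

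Now $\hat y$ is bounded, so (7) gives $MG'(u_i)=O(1)$. Since $G$ has a zero of order exactly three at $p_i$,

$$u_i-p_i=O(M^{-1/2}),\qquad MG(u_i)\to0 .$$

The first equation in (7) then becomes

$$\mu\rho=\hat y^\top z(u_i)+\mu Y-b_{p_i}+o(1).$$

All $u_l$ are eventually negative, so $\hat y^\top z(u_i)\ge0$. Hence $\rho>0$, and Lemma 9 gives $s_i=s_*$ for all $i$. Thus (5) holds, and the $u_i$ are distinct by Lemma 1.

By (7), the $u_i$ are double zeros of $\tilde a^\top z(u)+\mu\rho/M$. The third derivative of this function is positive on fixed intervals around the sites. By Rolle's theorem, the sites $p_i$ are distinct.

Near a site $p$ we have $G'\ge0$, and $p<0$. Passing to the limit in (5) therefore gives (4) for $T=\{p_1,\dots,p_m\}$. By Property F, $T=P_j$ for some $j$.

The numbers $\omega_{p_i}=M^{1/2}(u_i-p_i)$ are bounded, so along a further subsequence $(v,\omega)$ converges to a solution of (6). By local uniqueness, our bottom is eventually one of the solutions found in Step 1. Being a local minimum, it is $\theta_j$. This proves (b). ∎

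## 7 Conclusions

We studied how the basins of one training problem change as neurons are added. They vanish from width $N$ on, and no other general rule holds: any subset of $\{1,\dots,N-1\}$ can be the set of bad widths, with any finite number of sub-optimal strict local minima at each. For GELU and Swish, every finite pattern at widths $m\ge2$ occurs. A guarantee that basins stay away after their first disappearance must therefore use further assumptions on the problem.

We give no lower bound on the depth of our basins or on the chance that training enters them. It remains open whether arbitrary patterns occur for sigmoid or tanh, or with trainable biases, and whether the bad widths form an interval for random data.

## References

[1] D. Li, T. Ding and R. Sun. On the benefit of width for neural networks: Disappearance of basins. arXiv:1812.11039.

[2] C. Josz, Y. Ouyang, R. Y. Zhang, J. Lavaei and S. Sojoudi. A theory on the absence of spurious solutions for nonconvex and nonsmooth optimization. NeurIPS, 2018.

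[3] L. Venturi, A. S. Bandeira and J. Bruna. Spurious valleys in two-layer neural network optimization landscapes. arXiv:1802.06384.

[4] Q. Nguyen, M. C. Mukkamala and M. Hein. On the loss landscape of a class of deep neural networks with no bad local valleys. arXiv:1809.10749.

[5] H. Petzka and C. Sminchisescu. Non-attracting regions of local minima in deep and wide neural networks. arXiv:1812.06486.

[6] T. Ding, D. Li and R. Sun. Sub-optimal local minima exist for neural networks with almost all non-linear activations. arXiv:1911.01413.

[7] I. Safran and O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. arXiv:1712.08968.

[8] I. Safran, G. Yehudai and O. Shamir. The effects of mild over-parameterization on the optimization landscape of shallow ReLU neural networks. arXiv:2006.01005.

[9] Y. Arjevani and M. Field. Annihilation of spurious minima in two-layer ReLU networks. arXiv:2210.06088.

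[10] K. Fukumizu and S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. Neural Networks 13, 2000.

[11] T. Ding, D. Li and R. Sun. A geometric characterization of the stationary plateau for two-layer neural networks. arXiv:2606.04327.

[12] A. D. McRae and R. Y. Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381.

[13] L. Chen, Y. Min, M. Belkin and A. Karbasi. Multiple descent: Design your own generalization curve. NeurIPS, 2021.
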